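\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hd}{\mathbb{H}_{\delta}}
\newcommand{\Ud}{\mathbb{U}_{\delta}}
\newcommand{\G}{\mathcal{G}_{\delta}}
\newcommand{\knl}{\ddot{\kappa}}
\newcommand{\qnl}{\ddot{q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Three points per bond: the Kelvin principle and the local limit of two-material optimal design in peridynamic elasticity}
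\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stiffest arrangement of two materials in a bond-based peridynamic solid, and ask whether it approximates the classical optimum, realized by sequential laminates, as the horizon vanishes. The answer depends on the number of points at which a bond samples the design. Harmonic, geometric, and arithmetic averaging over the endpoints fail for every radial kernel and every contrast, in two and three dimensions, and at high contrast every two-point rule fails. In three dimensions, harmonic averaging over three points succeeds for every radial kernel, every contrast, and any number of loads. For kernels spread over many scales we obtain necessary and sufficient conditions in both dimensions. In particular, the weakest-endpoint rule then succeeds exactly up to contrast \(4\) in the plane and \(10\) in space. The main tool is a Hashin--Shtrikman principle for two-point bond forces.
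\end{abstract}

\noindent\textbf{Keywords:} Optimal design, peridynamics, complementary energy, Hashin--Shtrikman bounds

\noindent\textbf{MSC2020 classification:} 49J45, 74A70, 74P05, 74Q20

\section{Introduction}

Peridynamics~\cite{Sil} describes a solid as a continuum of springs, or bonds, which join all pairs of points closer than a given horizon \(\delta\). It accommodates cracks with little effort, and for this reason it has been adopted as a state model in topology optimization, including the optimization of multi-material structures~\cite{Hab}. As soon as two materials are present, one has to decide how stiff a bond passing through both of them should be. A common choice is a mean of the moduli at the two endpoints; another is to regard the bond as several pieces connected in series~\cite{OMA}. Even at a single smooth interface the local limit requires some care~\cite{AG}.

In optimal design the interface is not given in advance. The classical problem of distributing two elastic materials so as to minimize the compliance generally has no solution, because minimizing sequences develop microstructure. Its relaxation is nevertheless completely understood. The best composites are sequential laminates, and their energy is given by the Hashin--Shtrikman bound~\cite{HS,FM,Ave,AK,All}. One would like peridynamic optimization with a small horizon to approximate this relaxed problem.

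Nonlocal optimal design problems were introduced and analyzed in~\cite{AM,EB20}. Our starting point is the work of Evgrafov and Bellido~\cite{EB}, who formulated a nonlocal Kelvin principle for scalar diffusion and used it to prove convergence of the design problems when conductivities are averaged harmonically over the endpoints. This approach has since been carried over to nonlinear diffusion~\cite{SE} and to free-material optimization~\cite{Evg}. For the bond-based system of peridynamics, convergence was established by Mengesha, Salgado, and Siktar~\cite{MSS}. In~\cite{EB,SE,Evg,MSS} the design coefficient ranges over an interval, so that the limiting problem is convex and optimal composites play no role. The motivation for the dual approach given in~\cite{EB}, however, is two-material elasticity. To our knowledge the local limit has remained open in that case.

We show that the scalar result does not extend to this setting, and we determine how to repair it. The obstruction is a mixture much finer than the horizon, which has no local counterpart and can be stiffer than every classical composite. It makes the usual endpoint means fail for every kernel, contrast, domain, and volume constraint. On the other hand, in three dimensions it is enough to cut each bond into three equal springs in series, each made of the material at its center. With this rule no microstructure, on any scale, is asymptotically better than the sequential laminates, whatever the radial kernel. Thus three is the least number of sampling points that works for all contrasts (Theorem~\ref{thm:main}). For kernels such as the truncated fractional ones of order tending to one, we classify all two-point rules at each contrast, and all harmonic rules that work at every contrast, in both dimensions (Theorem~\ref{thm:spread}).

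Several ingredients have antecedents. The Kelvin principle and the recovery operator are adapted from~\cite{EB}. That a nonlocal energy sees fine oscillations at distinct points as independent is familiar from~\cite{AL,EB20}, and stochastically homogenized peridynamic models rest on a related idea~\cite{MCZB}. Our lower estimate follows the polarization method of~\cite{HS,AK}, localized in the spirit of~\cite{Tar}.

The paper is organized as follows. Section~\ref{sec:local} recalls the local problem, and Section~\ref{sec:nonlocal} sets up the nonlocal one. In Section~\ref{sec:upper} we construct fine mixtures and loads for which they beat all classical designs. Section~\ref{sec:lower} reduces convergence to an inequality for a Fourier symbol, which is proved for the three-point rule in Section~\ref{sec:three}. Part of that proof evaluates explicit elementary functions at fifteen points and bounds the interpolation error. The main theorems are collected in Section~\ref{sec:main}.

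\section{The local optimal design problem and its relaxation}\label{sec:local}

Let \(\Omega\subset\R^n\), \(n\in\{2,3\}\), be a bounded Lipschitz domain, clamped along its boundary. We write \(\Sym\) for the symmetric matrices, \(\nabla^s\) for the symmetrized gradient, \(\hat z=z/|z|\) for the direction of a vector, and \(\av{\cdot}\) for the mean over the unit sphere. A strain \(\eta\in\Sym\) stretches a bond \(z\) by \(e_\eta(z)=\eta\hat z\cdot\hat z\). The Hooke law of a bond-based material is
\[
C\eta=\frac{(\tr\eta)I+2\eta}{n(n+2)},\qquad\text{so that}\qquad C\xi:\eta=\av{e_\xi e_\eta},\quad CI:I=1.
\]
The two materials are \(C\) and \(\alpha C\), where \(0<\alpha<1\). We call \(1/\alpha\) the contrast and put \(\varrho=1/\alpha-1\).

We allow any finite number of load cases \(f=(f_1,\dots,f_l)\), \(f_i\in L^2(\Omega;\R^n)\). Displacements, strains, stresses, and bond forces are then \(l\)-tuples, and all bilinear expressions in them are summed over the load cases. Functions on \(\Omega\) are extended by zero.

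Let \(\chi\) be the indicator of the \emph{weak} material, whose volume \(V\in(0,|\Omega|)\) is prescribed. We set
\[
\A=\Big\{\chi\in L^\infty(\Omega;\{0,1\}) \Bigm| \int_\Omega\chi=V\Big\},\qquad
\Q(f)=\{\sigma\in L^2(\Omega;\Sym)\mid -\Div\sigma=f\},
\]
and define \(\overline{\A}\) in the same way as \(\A\), with values in \([0,1]\). By the principle of minimal complementary energy, the optimal compliance is
\begin{equation}\label{eq:local}
d^*=\inf_{(\chi,\sigma)\in\A\times\Q(f)}\int_\Omega(1+\varrho\chi)\,C^{-1}\sigma:\sigma\dd x.
\end{equation}

For a unit vector \(\nu\), let \(m_{\eta,\nu}\) be the \(\av{\cdot}\)-orthogonal projection of \(e_\eta\) onto the space of functions \((a\cdot\hat z)(\nu\cdot\hat z)\), \(a\in\R^n\). With \(\tau=(\tr\eta)I+2\eta\), the corresponding vector \(a\) and the norm of the projection are
\begin{equation}\label{eq:proj}
a_{\eta,\nu}=\tau\nu-\tfrac23(\tau\nu\cdot\nu)\nu,\qquad
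\av{m_{\eta,\nu}^2}=\frac{|\tau\nu|^2-\frac23(\tau\nu\cdot\nu)^2}{n(n+2)}.
\end{equation}
Define
\begin{align*}
T(\eta)&=\max_{|\nu|=1}\av{(e_\eta-m_{\eta,\nu})^2},\\
W_\eta(\theta,\sigma)&=C^{-1}\sigma:\sigma+\theta\big[2\sigma:\eta-\varrho^{-1}C\eta:\eta-(1-\theta)T(\eta)\big],
\qquad W=\sup_\eta W_\eta .
\end{align*}
We will use the following classical result; see~\cite{Ave,AK} and~\cite[Sections~2.3 and~4.1]{All}.

\begin{theorem}\label{thm:classical}
\(W(\theta,\sigma)\) is the least complementary energy of a composite containing the fraction \(\theta\) of the weak material, and it is attained by a sequential laminate. Moreover,
\begin{equation}\label{eq:relaxed}
d^*=\min_{(\theta,\sigma)\in\overline{\A}\times\Q(f)}\int_\Omega W(\theta,\sigma)\dd x.
\end{equation}
\end{theorem}

All our thresholds come from the constant
\[
\gamma=\frac{2(n-1)}{3n},\qquad\text{that is,}\quad \gamma=\tfrac13\ \ (n=2),\qquad \gamma=\tfrac49\ \ (n=3).
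\]

\begin{proposition}\label{prop:gamma}
We have \(\av{(e_I-m_{I,\nu})^2}=\gamma\) for all \(\nu\), and \(T(\eta)\ge\gamma\,C\eta:\eta\) for all \(\eta\).
\end{proposition}
\begin{proof}
The first claim follows from~\eqref{eq:proj}. For one load case, the mean of \(\av{m_{\eta,\nu}^2}\) over \(\nu\) is an isotropic quadratic form in \(\eta\). Relative to \(C\eta:\eta\) it has trace \(n\), and eigenvalue \(1-\gamma\) on multiples of \(I\). Its eigenvalue on trace-free matrices is therefore \(2/3\) if \(n=2\) and \(22/45\) if \(n=3\), which is at most \(1-\gamma\). It remains to sum over the load cases and to bound the maximum in \(T\) from below by the mean.
\end{proof}

\section{Sampling rules and the associated nonlocal optimal design problem}\label{sec:nonlocal}

By a \emph{family of kernels} we mean radial, absolutely continuous probability measures \(\mu_\delta\) concentrated on \(B(0,\delta)\), \(0<\delta\le1\). Up to normalization, \(\mu_\delta\) corresponds to \(|z|^2\omega_\delta^2(z)\dd z\) in~\cite{EB}. No monotonicity or scaling is assumed.

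We label a bond by its midpoint \(x\) and its vector \(z\). Let \(\Hd=L^2(\R^n\times\R^n;\mathrm{d}x\otimes\mu_\delta)\), with inner product \((\cdot,\cdot)\) and norm \(\|\cdot\|\). The bond strain, the stress recovery operator, and its adjoint are
\begin{gather*}
\G u(x,z)=\frac{[u(x+z/2)-u(x-z/2)]\cdot z}{|z|^2},\\
R_\delta\qnl(x)=\int\qnl(x,z)\,\hat z\otimes\hat z\dd\mu_\delta(z),\qquad
R_\delta^*\xi(x,z)=e_{\xi(x)}(z).
\end{gather*}
Note that \(R_\delta R_\delta^*=C\). With \(\sinc t=\sin t/t\), the unitary Fourier transform in \(x\) gives
\begin{equation}\label{eq:fourier}
\widehat{\G u}(k,z)=i\,(\widehat u(k)\cdot\hat z)(k\cdot\hat z)\sinc(k\cdot z/2).
\end{equation}
The admissible displacements and the equilibrated bond forces are
\[
\Ud=\{u\in L^2(\Omega;\R^n)\mid\G u\in\Hd\},\qquad
\Q_\delta(f)=\Big\{\qnl\in\Hd\Bigm|(\qnl,\G u)=\int_\Omega f\cdot u\ \ \forall u\in\Ud\Big\}.
\]
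The following facts are standard, cf.~\cite{BBM,MD,EB}; we include the short proof. The letter \(K\) denotes positive constants independent of \(\delta\).

\begin{proposition}\label{prop:basic}
The operators above have the following properties, where limits are taken as \(\delta\to0\).
\begin{enumerate}
\item \(\int[1+\min(|k|^2,\delta^{-2})]\,|\widehat u|^2\dd k\le K\|\G u\|^2\) for all \(u\in\Ud\).
\item If \(u_\delta\wto u\) in \(L^2(\R^n)\) and \(\|\G u_\delta\|\) is bounded, then \(R_\delta\G u_\delta\wto C\nabla^su\) in \(L^2\) and \(\int C\nabla^su:\nabla^su\le\liminf\|\G u_\delta\|^2\). If \(u_\delta\in\Ud\), then \(u\in H_0^1(\Omega)\).
\item If \(\qnl_\delta\in\Q_\delta(f)\) is bounded and \(R_\delta\qnl_\delta\wto\sigma\) in \(L^2(\Omega)\), then \(\sigma\in\Q(f)\).
\end{enumerate}
\end{proposition}
\begin{proof}
1. For unit vectors \(a,\nu\), the mean \(\av{(a\cdot\hat z)^2\sin^2(t\nu\cdot\hat z)}\) is continuous and positive for \(t>0\). Uniformly in \(a,\nu\), it is comparable to \(t^2\) near zero and tends to \(1/(2n)\) at infinity. By~\eqref{eq:fourier} this bounds the term with the minimum. Since \(|\widehat u|^2\le|\Omega|\,\|u\|_{L^2}^2\), a small fixed ball of frequencies carries at most half of \(\|u\|_{L^2}^2\), and the claim follows.

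2. For \(\xi\in C_c^\infty(\R^n;\Sym)\), formula~\eqref{eq:fourier} and the bound \(|1-\sinc(k\cdot z/2)|\le\delta^2|k|^2\) give \((\G u_\delta,R_\delta^*\xi)\to-\int u\cdot\Div C\xi\). This identifies the weak limit. The inequality follows from \(\|\G u_\delta\|^2\ge2(\G u_\delta,R_\delta^*\xi)-\int C\xi:\xi\). By Korn's inequality \(u\in H^1(\R^n)\), and such a function lies in \(H_0^1(\Omega)\) if it vanishes outside \(\Omega\).

3. For \(v\in C_c^\infty(\Omega;\R^n)\) we have \(\|\G v-R_\delta^*\nabla^sv\|\to0\).
\end{proof}

A \emph{sampling rule} consists of distinct nodes \(t_1,\dots,t_M\in[-\frac12,\frac12]\) and a function \(c:\{0,1\}^M\to(0,\infty)\) with \(c(0,\dots,0)=1\) and \(c(1,\dots,1)=\alpha\). It assigns to each bond the modulus
\[
\knl_\chi(x,z)=c\big(\chi(x+t_1z),\dots,\chi(x+t_Mz)\big).
\]
Rules, and the weights below, are assumed invariant under reversal of the bond. Two classes are of particular interest.
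\begin{itemize}
\item A \emph{two-point rule} is determined by its nodes and by the interface modulus \(h=c(0,1)=c(1,0)\). The rule of~\cite{EB} has nodes \(\pm\frac12\) and \(h=2\alpha/(1+\alpha)\).
\item A \emph{harmonic rule} has weights \(w_j>0\) with \(\sum_jw_j=1\), and \(1/c=1+\varrho\sum_jw_j\chi_j\). The \emph{three-point rule} is the harmonic rule with nodes \(-\frac13,0,\frac13\) and equal weights.
\end{itemize}

By Proposition~\ref{prop:basic} the state problem is well posed. The Kelvin principle, obtained by orthogonal projection as in~\cite{EB}, expresses the compliance as
\[
\max_{u\in\Ud}\Big\{2\int_\Omega f\cdot u-(\knl_\chi\G u,\G u)\Big\}=\min_{\qnl\in\Q_\delta(f)}I_\delta(\chi;\qnl),
\qquad I_\delta(\chi;\qnl)=(\knl_\chi^{-1}\qnl,\qnl).
\]
The nonlocal counterpart of~\eqref{eq:local} is therefore
\begin{equation}\label{eq:nonlocal}
d_\delta^*=\inf_{(\chi,\qnl)\in\A\times\Q_\delta(f)}I_\delta(\chi;\qnl).
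\end{equation}
Given \(\Omega\), \(V\), \(\alpha\), and the kernels, we call a rule \emph{consistent} if \(\lim_{\delta\to0}d_\delta^*=d^*\) for every finite collection of loads.

\section{Fine mixtures and an upper estimate for the nonlocal problem}\label{sec:upper}

Let \(\kappa(\varphi)\) be the expectation of \(c(\chi_1,\dots,\chi_M)\) when the \(\chi_j\) are independent and equal to \(1\) with probability \(\varphi\). It is a polynomial with \(\kappa(0)=1\) and \(\kappa(1)=\alpha\). We first show that the material \(\kappa(\varphi)C\) is available to the nonlocal designer.

\begin{proposition}\label{prop:upper}
Let \(\theta\in\overline{\A}\) be constant on each of finitely many disjoint open subsets of \(\Omega\), whose union \(O\) has full measure. Then for every \(\sigma\in\Q(f)\)
\[
\limsup_{\delta\to0}d_\delta^*\le\int_\Omega\kappa(\theta)^{-1}C^{-1}\sigma:\sigma\dd x.
\]
In particular, \(\limsup_{\delta\to0}d_\delta^*\le d^*\) for every rule.
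\end{proposition}
\begin{proof}
Fix \(\epsilon>0\) and \(\xi\in C_c^\infty(O;\Sym)\) with \(\|C^{-1/2}(\sigma-\kappa(\theta)C\xi)\|_{L^2}<\epsilon\). Constants may depend on \(\xi\). For \(Y\in\Hd\) put \(|Y|_\delta=\sup\{(Y,\G u)\mid u\in\Ud,\ \|\G u\|\le1\}\). We claim that for each \(\delta<\dist(\supp\xi,\partial O)\) there is \(\chi\in\A\) such that
\begin{equation}\label{eq:dust}
|Y|_\delta+|(Y,R_\delta^*\xi)|\le K\delta,\qquad\text{where } Y=(\knl_\chi-\kappa(\theta))R_\delta^*\xi.
\end{equation}

Choose \(r>0\) with \(\mu_\delta(B(0,r))\le\delta^2\), and put \(Y_r=Y1_{\{|z|\ge r\}}\). Then \(\|Y-Y_r\|\le K\delta\) for every \(\chi\). Attach independent random variables, uniform on \((0,1)\), to the cubes of a grid of size \(\ell\). Let \(U(x)\) be the variable of the cube containing \(x\), and let \(\chi=1_{\{U<\theta\}}\). We have \((Y_r,\G u)=\int F\cdot u\), where
\[
F(x)=\int_{|z|\ge r}\big[Y(x-z/2,z)-Y(x+z/2,z)\big]\frac{z}{|z|^2}\dd\mu_\delta(z)
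\]
is bounded by \(K/r\) and is supported in a fixed bounded set.

Let \(\ell\to0\) with \(\delta\) and \(r\) fixed. The nodes of a bond with \(|z|\ge r\) eventually lie in different cubes, and hence \(\mathbb{E}Y_r=0\). The values of \(Y\) on two bonds are independent unless they have nodes in a common cube. Consequently \(\widehat F(k)\), for each \(k\), and \((Y_r,R_\delta^*\xi)\) tend to zero in mean square. So does \(\int\chi-V\).

Next, fix \(x\) and condition on \(U(x)\). The conditional variance of \(F(x)\) tends to zero. Indeed, apart from \(x\) itself, the nodes involved are of the form \(x+tz\) with finitely many \(t\ne0\), and \(\mu_\delta\) has no atoms. The conditional mean of \(Y(x\pm z/2,z)\) equals \(a_\pm e_{\xi(x\pm z/2)}(z)\), with \(a_\pm\) bounded and independent of \(z\). Since \(e_{\xi(x)}(z)z/|z|^2\) is odd in \(z\), we may subtract \(\xi(x)\) from \(\xi(x\pm z/2)\) under the integral. The conditional mean of \(F(x)\) is thus bounded by \(K\), independently of \(r\). It follows that \(\limsup_{\ell\to0}\mathbb{E}\|F\|_{L^2}^2\le K\).

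By Proposition~\ref{prop:basic}, point 1,
\[
|Y_r|_\delta^2\le K\int_{|k|<1/\delta}|\widehat F|^2\dd k+K\delta^2\|F\|_{L^2}^2.
\]
For small \(\ell\), the expectation of \(|Y_r|_\delta^2+(Y_r,R_\delta^*\xi)^2+|\int\chi-V|\) is therefore at most \(K\delta^2\), and so is its value for some realization. We restore the volume constraint by changing this realization on a set of measure at most \(K\delta^2\). This changes \(Y\) by at most \(K\delta\) in norm, and~\eqref{eq:dust} is proved.

Now put \(\qnl=\knl_\chi R_\delta^*\xi\). By~\eqref{eq:dust}, \(I_\delta(\chi;\qnl)\to\int\kappa(\theta)C\xi:\xi\). The equilibrium residual of \(\qnl\) is
\[
\int f\cdot u-(\qnl,\G u)=\int f\cdot u-\int\kappa(\theta)\xi:R_\delta\G u-(Y,\G u).
\]
Take any \(u_\delta\in\Ud\) with \(\|\G u_\delta\|\le1\). By Proposition~\ref{prop:basic}, along a subsequence \(u_\delta\wto u\in H_0^1(\Omega)\), and the residual tends to \(\int(\sigma-\kappa(\theta)C\xi):\nabla^su\le\epsilon\). The Riesz theorem then provides \(\qnl'\) with \(\qnl+\qnl'\in\Q_\delta(f)\) and \(\limsup\|\qnl'\|\le\epsilon\). Letting \(\epsilon\to0\) proves the first assertion. The second follows because indicators of finite unions of cubes are \(L^1\)-dense in \(\A\).
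\end{proof}

The stiffness lost to a dilute fine mixture is measured by
\[
D=-\kappa'(0)=\sum_{j=1}^M(1-c_j),
\]
where \(c_j\) is the value of \(c\) when only the \(j\)th node is weak. The corresponding loss for a classical composite under hydrostatic strain is at least
\[
D_*=(\varrho^{-1}+\gamma)^{-1}.
\]
We now turn this comparison into a statement about the design problems.

\begin{proposition}\label{prop:gap}
Assume that \(D<D_*\). For every \(\Omega\) and \(V\) there is a single load \(f\in C_c^\infty(\Omega;\R^n)\) such that \(\limsup_{\delta\to0}d_\delta^*<d^*\) for every family of kernels.
\end{proposition}
\begin{proof}
Write \(|\sigma|_*^2=C^{-1}\sigma:\sigma\). Fix \(\epsilon\in(0,1)\) so small that
\[
D_\epsilon=\Big(\frac1\varrho+\gamma\,\frac{1+\epsilon}{1-\epsilon}\Big)^{-1}>D.
\]
Take balls \(B\Subset B'\Subset\Omega\) with \(|B'|<|\Omega|-V\), and \(\zeta\in C_c^\infty(B';[0,1])\) equal to one near \(\overline B\). For small \(v>0\), let \(\Omega_0\) be an intersection of \(\Omega\setminus\overline{B'}\) with an open half-space, such that \(|\Omega_0|=V-v\). Put \(\Omega_1=\Omega\setminus(\overline B\cup\overline{\Omega_0})\). For a unit vector \(a\) define
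\[
u_0=\zeta x+\Lambda\dist(x,\R^n\setminus\Omega_1)\,a\in H_0^1(\Omega),\qquad\sigma_0=C\nabla^su_0.
\]
Then \(\sigma_0=CI\) in \(B\) and \(\sigma_0=0\) in \(\Omega_0\). The distance function has a unit gradient almost everywhere in \(\Omega_1\), so we can fix \(\Lambda\) so large that \(\frac{\epsilon\varrho}{\epsilon+\varrho}|\sigma_0|_*^2\ge D_\epsilon\) there. For the moment let \(f=-\Div\sigma_0\in H^{-1}(\Omega)\), and put \(d_0=\int|\sigma_0|_*^2\).

For \(\theta=1_{\Omega_0}+(v/|B|)1_B\) we have
\begin{equation}\label{eq:grey}
\int_\Omega\kappa(\theta)^{-1}|\sigma_0|_*^2=d_0+Dv+O(v^2).
\end{equation}
We claim that \(d^*\ge d_0+D_\epsilon v\) for small \(v\). Let \(\chi\in\A\) and \(\sigma=\sigma_0+\tau\), where \(\Div\tau=0\). The set \(\{\chi=1\}\setminus\Omega_0\) contains a set \(S\) of measure \(v\), and
\begin{equation}\label{eq:split}
\int_\Omega(1+\varrho\chi)|\sigma|_*^2\ge d_0+\int_\Omega|\tau|_*^2+\varrho\int_S|\sigma_0+\tau|_*^2.
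\end{equation}
On \(S\cap\Omega_1\) we have \(\epsilon|\tau|_*^2+\varrho|\sigma_0+\tau|_*^2\ge D_\epsilon\) by the choice of \(\Lambda\).

Let \(\psi=1_{S\cap B}\), \(v_1=\int\psi\), and \(t=\int\psi\tr\tau\); we may assume \(v_1>0\). Let \(\phi\) be the Newtonian potential with \(\Delta\phi=\frac{n+2}{3}\psi\). Then \(t=\int\tau:[\psi I-\nabla^s(\zeta\nabla\phi)]\). The bracket equals \(\zeta(\psi I-\nabla^2\phi)\) plus a term supported on \(\supp\nabla\zeta\), which is \(O(v_1)\) uniformly in \(S\). By Plancherel's theorem and Proposition~\ref{prop:gamma},
\[
\int_{\R^n}C(\psi I-\nabla^2\phi):(\psi I-\nabla^2\phi)=\gamma v_1.
\]
Hence \(t^2\le(1+\epsilon)\gamma v_1\int|\tau|_*^2\) when \(v\) is small. The Cauchy--Schwarz inequality also gives \(\int\psi|\sigma|_*^2\ge(v_1+t)^2/v_1\). Therefore
\[
(1-\epsilon)\int_\Omega|\tau|_*^2+\varrho\int\psi|\sigma|_*^2
\ge\frac1{v_1}\Big[\frac{(1-\epsilon)t^2}{(1+\epsilon)\gamma}+\varrho(v_1+t)^2\Big]\ge D_\epsilon v_1.
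\]
Inserting both estimates into~\eqref{eq:split} proves the claim.

By~\eqref{eq:grey}, for small \(v\) we obtain \(\min_{\sigma\in\Q(f)}\int\kappa(\theta)^{-1}|\sigma|_*^2<d^*\). The square roots of both sides are Lipschitz functions of \(f\in H^{-1}\). The strict inequality thus persists for some \(f\in C_c^\infty(\Omega;\R^n)\), to which Proposition~\ref{prop:upper} applies.
\end{proof}

\section{Nonlocal Hashin--Shtrikman principle and a lower estimate for the nonlocal problem}\label{sec:lower}

In this section we consider rules of the form
\begin{equation}\label{eq:rule}
\frac1c=1+\frac{p}{\varrho^{-1}+b(1-p)},\qquad p=\sum_jw_j\chi_j,\qquad w_j>0,\quad\sum_jw_j=1.
\end{equation}
Here \(b\in\R\), the denominator is assumed positive at each attainable \(p>0\), and \(c=1\) when \(p=0\). Harmonic rules have \(b=0\). Every two-point rule with \(h<1\) is of this form, with
\begin{equation}\label{eq:b}
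w_1=w_2=\frac12,\qquad b=\frac{h}{1-h}-\frac2\varrho.
\end{equation}
Put \(w(t)=\sum_jw_j\cos(t_jt)\), and define the symbol
\[
S_\delta(k,\eta)=\int\Big\{\big[e_\eta\,w(k\cdot z)-m_{\eta,\hat k}\sinc(k\cdot z/2)\big]^2+b\,e_\eta^2\big[1-w(k\cdot z)^2\big]\Big\}\dd\mu_\delta(z).
\]
As \(k\to0\) along a ray, it tends to the classical quantity \(\av{(e_\eta-m_{\eta,\hat k})^2}\le T(\eta)\). We require that no other frequency do better:
\begin{equation}\label{eq:symbol}
\limsup_{\delta\to0}\ \sup_{k\ne0}S_\delta(k,\eta)\le T(\eta)\qquad\text{for every }\eta.
\end{equation}

\begin{proposition}\label{prop:lower}
Assume~\eqref{eq:rule} and~\eqref{eq:symbol}. Let \(\chi_\delta\in\A\) converge weakly\(^*\) to \(\theta\), let \(\qnl_\delta\in\Q_\delta(f)\) be bounded, and let \(R_\delta\qnl_\delta\wto\sigma\) in \(L^2(\Omega)\). Then
\[
\liminf_{\delta\to0}I_\delta(\chi_\delta;\qnl_\delta)\ge\int_\Omega W(\theta,\sigma)\dd x.
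\]
\end{proposition}
\begin{proof}
It suffices to show that for each constant \(\eta\) and each \(\zeta\in C_c^\infty(\Omega)\)
\begin{equation}\label{eq:localized}
\liminf_{\delta\to0}\iint\zeta^2(x)\,\knl_{\chi_\delta}^{-1}\qnl_\delta^2\dd\mu_\delta\dd x\ge\int\zeta^2W_\eta(\theta,\sigma)\dd x.
\end{equation}
Indeed, pass to a subsequence realizing the lower limit of \(I_\delta\), along which the densities \(\int\knl_{\chi_\delta}^{-1}\qnl_\delta^2\dd\mu_\delta\) converge weakly\(^*\) to a nonnegative measure on \(\Omega\). By~\eqref{eq:localized} its Lebesgue density dominates \(W_\eta(\theta,\sigma)\) for a countable dense set of \(\eta\), and hence dominates \(W(\theta,\sigma)\).

Write \(e=e_\eta(z)\) and \(p=\sum_jw_j\chi_\delta(x+t_jz)\). From~\eqref{eq:rule} and Young's inequality we get, on every bond,
\begin{equation}\label{eq:young}
\knl_{\chi_\delta}^{-1}\qnl_\delta^2\ge(\qnl_\delta+pe)^2-e^2\big[p^2+\varrho^{-1}p+b\,p(1-p)\big].
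\end{equation}

Let \(\psi=\zeta(\chi_\delta-\theta)\). Then \(\psi\wto0\), so that \(\widehat\psi\to0\) locally uniformly. Since \(\chi_\delta^2=\chi_\delta\),
\begin{equation}\label{eq:mass}
\int|\widehat\psi|^2\dd k\to\int\zeta^2\theta(1-\theta)\dd x.
\end{equation}
The function \(\tilde\psi(x,z)=\sum_jw_j\psi(x+t_jz)\) has Fourier transform \(w(k\cdot z)\widehat\psi(k)\). By continuity of translations, \(\|\zeta p-\zeta\theta-\tilde\psi\|\to0\), and \(\int\tilde\psi(x,z)g(x)\dd x\to0\) uniformly in \(|z|\le\delta\) for each \(g\in L^2\). It follows that
\begin{equation}\label{eq:moments}
\begin{aligned}
\iint\zeta^2e^2p&=C\eta:\eta\int\zeta^2\theta+o(1),\\
\iint\zeta^2e^2p^2&=C\eta:\eta\int\zeta^2\theta^2+\|\tilde\psi e\|^2+o(1),\\
\iint\zeta^2e^2p(1-p)&=\iint|\widehat\psi|^2e^2\big[1-w(k\cdot z)^2\big]\dd\mu_\delta\dd k+o(1).
\end{aligned}
\end{equation}

To use equilibrium, define \(v\in H^1(\R^n)\) by
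\[
\widehat v(k)=-i\,a_{\eta,\hat k}\,|k|^{-1}\,\widehat\psi(k)\,1_{\{|k|>1\}}.
\]
This field is real, because \(a_{\eta,\nu}\) is odd in \(\nu\), and it tends to zero in \(L^2\). By~\eqref{eq:fourier},
\[
\widehat{\G v}=\widehat\psi\;m_{\eta,\hat k}\sinc(k\cdot z/2)\,1_{\{|k|>1\}}.
\]
Thus \(\|\G v\|\) is bounded, and \(R_\delta\G v\wto0\) by Proposition~\ref{prop:basic}. Moreover \(\|\G(\zeta v)-\zeta\G v\|\le\|\nabla\zeta\|_\infty\|v\|_{L^2}\), so that
\[
(\zeta\qnl_\delta,\G v)=\int f\cdot\zeta v+o(1)=o(1).
\]
Put \(Y=\zeta(\qnl_\delta+pe)\), \(\xi=C^{-1}\sigma+\theta\eta\), and \(Z=R_\delta^*(\zeta\xi)+\G v\). Since \(R_\delta Y\wto\zeta C\xi\), the preceding limits give
\[
\|Y\|^2\ge2(Y,Z)-\|Z\|^2=\int\zeta^2C\xi:\xi+2(\tilde\psi e,\G v)-\|\G v\|^2+o(1).
\]
We multiply~\eqref{eq:young} by \(\zeta^2\), integrate, and insert this estimate and~\eqref{eq:moments}. The terms containing \(\tilde\psi\) and \(v\) combine into \(-\|\tilde\psi e-\G v\|^2\). The frequencies \(|k|\le1\) are negligible, so
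\[
\iint\zeta^2\knl_{\chi_\delta}^{-1}\qnl_\delta^2\ge\int\zeta^2\Big[C^{-1}\sigma:\sigma+2\theta\sigma:\eta-\frac\theta\varrho C\eta:\eta\Big]-\int|\widehat\psi|^2S_\delta(k,\eta)\dd k+o(1).
\]
Now~\eqref{eq:symbol} and~\eqref{eq:mass} yield~\eqref{eq:localized}.
\end{proof}

We call a family of kernels \emph{spread} if
\[
\lim_{\delta\to0}\ \sup_{r>0}\mu_\delta(\{r<|z|<2r\})=0.
\]
The main example is the truncated fractional kernel, with density proportional to \(|z|^{2-n-2s}1_{B(0,\delta)}\), where \(s=s(\delta)\nearrow1\) at an arbitrary rate.

\begin{proposition}\label{prop:spread}
If the kernels are spread and \(\sum_jw_j^2+b\,(1-\sum_jw_j^2)\le\gamma\), then~\eqref{eq:symbol} holds.
\end{proposition}
\begin{proof}
The mean of the integrand of \(S_\delta\) over a sphere \(|z|=r\) is a bounded function of \(r|k|\) and \(\hat k\). As \(r|k|\to0\) it tends to \(\av{(e_\eta-m_{\eta,\hat k})^2}\). As \(r|k|\to\infty\) it tends, by the Riemann--Lebesgue lemma, to
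\[
\Big[\sum_jw_j^2+b\Big(1-\sum_jw_j^2\Big)\Big]C\eta:\eta.
\]
Both limits are uniform in \(\hat k\), and both are at most \(T(\eta)\), the second by Proposition~\ref{prop:gamma}. For every fixed \(\Lambda\), the remaining region \(\{\Lambda^{-1}<|k||z|<\Lambda\}\) has \(\mu_\delta\)-measure tending to zero uniformly in \(k\).
\end{proof}

\section{The symbol of the three-point rule}\label{sec:three}

For a kernel of fixed shape, microstructures on the scale of the horizon cannot be disregarded. In three dimensions the three-point rule controls them separately for every bond length.

\begin{proposition}\label{prop:three}
Let \(n=3\). For the three-point rule, \(S_\delta(k,\eta)\le T(\eta)\) for every kernel, every \(k\ne0\), and every \(\eta\).
\end{proposition}
\begin{proof}
We take \(\hat k\) as the polar axis and restrict \(z\) to a sphere. In this proof \(x=\hat k\cdot\hat z\), which is uniformly distributed on \([-1,1]\), and \(L=|k||z|/3\). Put
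\[
g(y)=\frac{1+2\cos y}{3},\qquad s(y)=\sinc\frac{3y}2=g(y)\sinc\frac y2.
\]
With \(e=e_\eta\), \(m=m_{\eta,\hat k}\), and \(T=T(\eta)\), it suffices to show that
\begin{equation}\label{eq:J}
J_L:=\av{[e\,g(Lx)-m\,s(Lx)]^2}\le T\qquad\text{for all }L>0.
\end{equation}

\emph{Step 1: coordinates.} For each load case we have the orthogonal decomposition
\[
e=A(1-\tfrac53x^2)+\tfrac53Bx^2+e_1+e_2,\qquad m=\tfrac53Bx^2+e_1.
\]
Here \(e_1\) is \(x\sqrt{1-x^2}\) times a first azimuthal harmonic, and \(e_2\) is \(1-x^2\) times a second one. Thus \(\av{e^2}=\frac49A^2+\frac59B^2+\av{e_1^2}+\av{e_2^2}\).

For \(0\le\vartheta\le1\), average \(\av{(e-m_{\eta,\nu})^2}\) over \(\nu\), giving weight \(1-\vartheta\) to \(\hat k\) and spreading weight \(\vartheta\) uniformly over the equator. By~\eqref{eq:proj} the result is
\begin{equation}\label{eq:budget}
T_\vartheta=\frac49A^2+\frac{20\vartheta}{81}(2B^2-AB-A^2)+\frac\vartheta2\av{e_1^2}+\Big(1-\frac{2\vartheta}3\Big)\av{e_2^2},
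\qquad T_\vartheta\le T.
\end{equation}
Since \(T_\vartheta\) is a quadratic form, an inequality against it need only be checked for one load case.

Different azimuthal harmonics do not interact, so
\[
J_L=J_{AA}A^2+J_{AB}AB+J_{BB}B^2+J_1\av{e_1^2}+J_2\av{e_2^2}.
\]
To compute the coefficients, let
\[
\Phi_0(\omega)=\sinc\omega,\qquad\Phi_1(\omega)=\frac{\Phi_0(\omega)-\cos\omega}{\omega^2},\qquad\Phi_2(\omega)=\frac{3\Phi_1(\omega)-\Phi_0(\omega)}{\omega^2}.
\]
These are \(\Phi_i=j_i(\omega)/\omega^i\), where \(j_i\) are the spherical Bessel functions. They satisfy \(\int_0^1(1-x^2)^i\cos\omega x\dd x=2^ii!\,\Phi_i\) and \(\Phi_i'=-\omega\Phi_{i+1}\). Set
\begin{gather*}
\Psi_i=\frac{4\Phi_i(L)+2\Phi_i(2L)}9,\qquad
\Theta_i=\frac{\Phi_i(L/2)+3\Phi_i(3L/2)+5\Phi_i(5L/2)}9,\\
\Sigma=\av{x^4s(Lx)^2}=\frac2{9L^2}\Big[\frac13-\Phi_0(3L)+2\Phi_1(3L)\Big],\\
E=\frac{5B-2A}3,\qquad F=\frac{10(B-A)}3,\qquad H=\frac{5B}3=\frac{5E-F}3.
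\end{gather*}
The axisymmetric parts of \(e\) and \(m\) are \(E-F(1-x^2)/2\) and \(Hx^2\). Using
\[
g^2=\frac{3+4\cos y+2\cos2y}9,\qquad gs=\frac2{9y}\Big(\sin\frac y2+\sin\frac{3y}2+\sin\frac{5y}2\Big),
\]
we obtain
\begin{equation}\label{eq:explicit}
\begin{aligned}
J_{AA}A^2+J_{AB}AB+J_{BB}B^2&=\frac{4A^2+5B^2}{27}+E^2\Psi_0-2EF\Psi_1+2F^2\Psi_2\\
&\quad-2H(E\Theta_1-F\Theta_2)+H^2\Sigma,\\
J_1&=\frac13+15(\Psi_1-4\Psi_2)-30\Theta_2+\frac{10}{9L^2}\big[1-3\Phi_1(3L)\big],\\
J_2&=\frac13+15\Psi_2.
\end{aligned}
\end{equation}

\emph{Step 2: \(0<L\le2\pi/3\).} Put \(\lambda=1-g(L)^2\in(0,1]\). Since \(1-g^2=[8\sin^2(y/2)+4\sin^2y]/9\), the quotient \((1-g^2)/y^2\) decreases on \((0,\pi]\). Hence \(1-g(Lx)^2\ge\lambda x^2\).

For \(0\le y\le L\) we have \(0\le g=1-\frac43\sin^2\frac y2\le\cos^2\frac y2\le\sinc^4\frac y2\). Therefore
\[
1-g^2=\tfrac43(1+g)\sin^2\tfrac y2\ge\tfrac83\sqrt g\,\sin^2\tfrac y2\ge\tfrac23y^2g,
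\qquad
0\le g-s\le\frac{y^2g}{24}\le\frac{1-g^2}{16}\le\frac\lambda{16}.
\]
Let \(P^2=\av{(e-m)^2}\) and \(Q^2=\av{m^2}\). Direct integration of both components of \(e-m\) gives \(\av{x^2(e-m)^2}=P^2/7\). Writing \(eg-ms=(e-m)g+m(g-s)\), we get
\[
\sqrt{J_L}\le\Big(1-\frac\lambda{14}\Big)P+\frac\lambda{16}Q.
\]
Normalize \(T=1\). Then \(P\le1\), and \(P^2+Q^2\le9/4\) by Proposition~\ref{prop:gamma}. The latter implies \(\sqrt5\,Q\le9/2-2P\). After this substitution the bound increases with \(P\), and so \(\sqrt{J_L}\le1-\lambda/14+\sqrt5\,\lambda/32\le1\).

\emph{Step 3: \(2\pi/3\le L\le3\pi\).} Table~\ref{tab:J} lists the coefficients~\eqref{eq:explicit} at \(L=j\pi/6\), \(4\le j\le18\).

\begin{table}[ht]
\centering
\begin{tabular}{crrrrr}
\toprule
\(j\)&\(J_{AA}\)&\(J_{AB}\)&\(J_{BB}\)&\(J_1\)&\(J_2\)\\
\midrule
4&0.330&0.003&0.000&0.001&0.703\\
5&0.297&0.001&0.001&0.001&0.609\\
6&0.268&\(-0.004\)&0.004&0.002&0.532\\
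7&0.240&\(-0.006\)&0.006&0.005&0.473\\
8&0.215&0.000&0.005&0.007&0.427\\
9&0.197&\(-0.002\)&0.007&0.007&0.390\\
10&0.189&\(-0.032\)&0.041&0.015&0.359\\
\cmidrule{2-6}
\(0.9\,T_{9/40}\)&0.35&\(-0.05\)&0.1&0.10125&0.765\\
\midrule
11&0.187&\(-0.094\)&0.130&0.049&0.335\\
12&0.185&\(-0.159\)&0.255&0.117&0.320\\
13&0.177&\(-0.186\)&0.357&0.212&0.314\\
14&0.162&\(-0.153\)&0.380&0.305&0.315\\
15&0.146&\(-0.080\)&0.324&0.368&0.320\\
16&0.135&\(-0.008\)&0.242&0.393&0.327\\
17&0.131&0.034&0.184&0.390&0.332\\
18&0.132&0.049&0.157&0.376&0.336\\
\cmidrule{2-6}
\(0.9\,T_{9/10}\)&0.2&\(-0.2\)&0.4&0.405&0.36\\
\bottomrule
\end{tabular}
\caption{Coefficients of \(J_{j\pi/6}\), with errors below \(10^{-3}\). The last row of each block gives the exact coefficients of a form that dominates the block.}\label{tab:J}
\end{table}

Subtract any numbered row from the last row of its block, and call the differences \(\Delta_1,\dots,\Delta_5\). Even after an error of \(10^{-3}\) in each entry, \(\Delta_1,\Delta_3,\Delta_4,\Delta_5\) are positive and \(\Delta_2^2<4\Delta_1\Delta_3\). By~\eqref{eq:budget}, \(J_L\le0.9\,T\) at all fifteen points.

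To pass between these points, note that
\[
\begin{aligned}
\av{x^4e^2}&=\tfrac{92}{2835}A^2-\tfrac{80}{567}AB+\tfrac{25}{81}B^2+\tfrac5{21}\av{e_1^2}+\tfrac1{21}\av{e_2^2}\le T_1\le T,\\
\av{x^4m^2}&=\tfrac{25}{81}B^2+\tfrac5{21}\av{e_1^2}\le T_1\le T.
\end{aligned}
\]
We have \(|g''|\le2/3\) and \(|s''|\le3/4\). Hence \(e\,g(Lx)-m\,s(Lx)\) differs from its piecewise linear interpolant in \(L\) by at most \(\frac18(\pi/6)^2x^2(\frac23|e|+\frac34|m|)\). The triangle inequality gives, on the whole interval,
\[
\sqrt{J_L}\le\Big(\sqrt{0.9}+\frac{\pi^2}{288}\cdot\frac{17}{12}\Big)\sqrt T\le0.998\,\sqrt T.
\]

\emph{Step 4: \(L\ge3\pi\).} We show that \(J_L\le T_{9/10}\). The function \(\Psi_0=2\sin L\,(2+\cos L)/(9L)\) is nonpositive on \([3\pi,4\pi]\), and is always at most \(4.41/(9L)\). Also \(\Sigma\le4/(27L^2)\), and we have the decreasing majorants
\begin{equation}\label{eq:envelope}
|\Phi_1(\omega)|\le\frac{\sqrt{\omega^2+1}}{\omega^3},\qquad
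|\Phi_2(\omega)|\le\frac{\sqrt{\omega^4+3\omega^2+9}}{\omega^5}.
\end{equation}
Consequently
\begin{gather*}
\Psi_0\le0.039,\qquad|\Psi_1|\le0.0057,\qquad|\Psi_2|\le0.0006,\\
|\Theta_1|\le0.0078,\qquad|\Theta_2|\le0.0014,\qquad\Sigma\le0.0017.
\end{gather*}
By~\eqref{eq:budget} and~\eqref{eq:explicit}, the axisymmetric part of \(T_{9/10}-J_L\) is at least
\begin{multline*}
\frac{E^2}9-\frac{EF}{45}+\frac{F^2}{150}-0.039E^2-0.0114|EF|-0.0012F^2\\
-2|H|\big(0.0078|E|+0.0014|F|\big)-0.0017H^2.
\end{multline*}
We may assume \(E\ge0\). In the cases \(F\le0\), \(0\le F\le5E\), and \(F\ge5E\), this expression multiplied by \(10^4\) is at least, respectively,
\[
413E^2-10|EF|+43F^2,\qquad413E^2-313|EF|+62F^2,\qquad933E^2-323|EF|+43F^2.
\]
All three have negative discriminants and are therefore nonnegative.

Clearly \(J_2\le\frac13+0.009<0.4\), so it remains to check that \(J_1\le0.45\). For \(\omega\ge3\pi\),
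\[
|\Phi_1-4\Phi_2|\le\frac{\sqrt{\omega^6+\omega^4+24\omega^2+144}}{\omega^5}\le\frac{1.01}{\omega^2},
\]
whence \(15|\Psi_1-4\Psi_2|\le0.086\). The function \(\Phi_2\) decreases up to the first positive zero of \(j_3\), which exceeds \(6.98\). By~\eqref{eq:envelope} it is therefore at least \(-0.0031\) everywhere. Using this at \(L/2\), and~\eqref{eq:envelope} at \(3L/2\) and \(5L/2\), we get \(-30\Theta_2\le0.016\). The last term of \(J_1\) is at most \(0.013\). Thus \(J_1\le\frac13+0.115<0.45\), and~\eqref{eq:J} is proved.
\end{proof}

\section{Consistent and inconsistent rules}\label{sec:main}

A two-point rule has \(D=2(1-h)\). The condition \(D<D_*\) then reads \(h>h_*\), where
\begin{equation}\label{eq:hstar}
h_*=\frac{7\alpha-1}{4\alpha+2}\quad(n=2),\qquad\qquad h_*=\frac{19\alpha-1}{10\alpha+8}\quad(n=3).
\end{equation}
Combining the upper and the lower estimates, we arrive at our main results.

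\begin{theorem}\label{thm:main}
Let \(\Omega\), \(V\), \(\alpha\), and the family of kernels be arbitrary.
\begin{enumerate}
\item Let \(n\in\{2,3\}\). For the one-point rule, and for every two-point rule with \(h>h_*\), there is a smooth load with \(\limsup_{\delta\to0}d_\delta^*<d^*\). This applies to
\begin{itemize}
\item harmonic, geometric, and arithmetic averaging, at every contrast;
\item every mean, that is, every \(h\in[\alpha,1]\), if the contrast exceeds \(4\) for \(n=2\) or \(10\) for \(n=3\);
\item every two-point rule, if the contrast is at least \(7\) for \(n=2\) or \(19\) for \(n=3\).
\end{itemize}
\item Let \(n=3\). The three-point rule is consistent: for every finite collection of loads,
\[
\lim_{\delta\to0}d_\delta^*=d^*.
\]
Moreover, let \((\chi_\delta,\qnl_\delta)\in\A\times\Q_\delta(f)\) satisfy \(I_\delta(\chi_\delta;\qnl_\delta)-d_\delta^*\to0\). Then \((\chi_\delta,R_\delta\qnl_\delta)\) is sequentially precompact as \(\delta\to0\), weakly\(^*\) in \(L^\infty(\Omega)\) and weakly in \(L^2(\Omega;\Sym)\), and each limit point solves the relaxed problem~\eqref{eq:relaxed}.
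\end{enumerate}
In particular, in three dimensions the least number of sampling points that allows consistency at all contrasts is three, for every family of kernels.
\end{theorem}
\begin{proof}
The first part is Proposition~\ref{prop:gap}. The one-point rule has \(D=(\varrho^{-1}+1)^{-1}\), and two-point harmonic averaging has \(D=(\varrho^{-1}+\frac12)^{-1}\). Both are below \(D_*\) because \(\gamma<\frac12\), and larger means have smaller \(D\). The remaining cases are \(h_*<\alpha\) and \(h_*\le0\) in~\eqref{eq:hstar}.

For the second part, Proposition~\ref{prop:upper} gives \(\limsup d_\delta^*\le d^*\), so almost minimizers are bounded. By Proposition~\ref{prop:basic} each limit point \((\theta,\sigma)\) lies in \(\overline{\A}\times\Q(f)\). Along the corresponding subsequence, Theorem~\ref{thm:classical} and Propositions~\ref{prop:lower} and~\ref{prop:three} yield
\[
d^*\le\int_\Omega W(\theta,\sigma)\dd x\le\liminf d_\delta^*\le\limsup d_\delta^*\le d^*.\qedhere
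\]
\end{proof}

\begin{theorem}\label{thm:spread}
Let \(n\in\{2,3\}\), let \(\Omega\) and \(V\) be arbitrary, and let the kernels be spread.
\begin{enumerate}
\item A two-point rule is consistent if and only if \(h\le h_*\). In particular, the weakest-endpoint rule \(h=\alpha\) is consistent if and only if the contrast is at most \(4\) for \(n=2\), or at most \(10\) for \(n=3\).
\item A harmonic rule is consistent for all \(\alpha\in(0,1)\) if and only if
\[
\sum_jw_j^2\le\frac{2(n-1)}{3n}.
\]
In particular, the three-point rule is consistent in the plane as well.
\end{enumerate}
In the consistent cases listed here, almost minimizers converge as in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
For a two-point rule with \(h\le h_*\), formula~\eqref{eq:b} gives \(\sum_jw_j^2+b(1-\sum_jw_j^2)=D^{-1}-\varrho^{-1}\le\gamma\). Harmonic rules have \(b=0\). Sufficiency in both parts therefore follows as in the previous proof, with Proposition~\ref{prop:spread} in place of Proposition~\ref{prop:three}.

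Necessity follows from Proposition~\ref{prop:gap}. For harmonic rules we apply it with small \(\varrho\), since
\[
D-D_*=\sum_j\frac{\varrho w_j}{1+\varrho w_j}-\frac\varrho{1+\gamma\varrho}=\varrho^2\Big(\gamma-\sum_jw_j^2\Big)+O(\varrho^3).\qedhere
\]
\end{proof}

The number three has a familiar interpretation. As \(\alpha\to0\), a harmonic rule with \(M\) nodes has \(\kappa(\varphi)\to(1-\varphi)^M\), so black-and-white peridynamic design contains a hidden power-law (SIMP) material with exponent \(M\). For equal weights our criterion is \(M\ge3\) in the plane and \(M\ge9/4\) in space. These are the exponents from which, according to Bends{\o}e and Sigmund~\cite{BS}, SIMP respects the Hashin--Shtrikman bounds at the Poisson ratios of bond-based materials. For two points and void in the plane, a fine mixture with solid fraction \(3/4\) has relative bulk modulus \(9/16\), against the classical maximum \(1/2\). In space the excess is smaller: \(0.81\) against \(0.8\) at solid fraction \(0.9\). We have not identified the limiting problem for the inconsistent rules, nor the number of points needed in the plane for arbitrary kernels.

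\end{document}
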